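# Sparse classification of unions of subspaces without a minimum angle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fawzi and Frossard showed that $L$ pairwise disjoint subspaces of dimension at most $d$ admit a dictionary in which the $\ell_1$ code of every point uses only atoms of its own subspace. Their bound on the dictionary size is exponential in $d$ and diverges as the smallest angle between the subspaces tends to zero. We remove both the disjointness assumption and the angle. For arbitrary subspaces, $2\binom{Ld}{d}$ atoms suffice and $\binom{L}{d}$ can be necessary. If each pair has a bounded number of small principal angles, which may be arbitrarily small or zero, a number of atoms polynomial in $d$ suffices for fixed $L$. We also treat large intersections and unit-norm atoms.**

## I. Introduction

A sparsity-based classifier codes its input in a redundant dictionary and reads the label from the active atoms [2]. When each class is a union of subspaces, this succeeds if every point selects only atoms of its own subspace. We study how many atoms such a guarantee requires.

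Consider $L$ subspaces of dimension at most $d$ that meet pairwise only at the origin, and let $\kappa<1$ be the cosine of the smallest angle between them. Fawzi and Frossard [1, Theorem 2] obtained the guarantee for $\ell_1$ coding with at most

$$L\left(1+\frac{2(\sqrt d+1)}{1-\kappa}\right)^{d}+Ld \tag{1}$$

atoms, and asked whether exponential growth in $d$ is needed. Later recovery conditions [5], [6] improve the base of (1), but the resulting covering bound is still exponential and still diverges as $\kappa\to1$. A single direction shared by two subspaces makes both bounds void.

We prove the following.

- For **arbitrary** subspaces, the worst-case number of atoms lies between $\binom Ld$ and $2\binom{Ld}{d}$. It is therefore $\Theta(L^d)$ for each fixed $d$ (Theorem 1).
- If each pair has at most $s$ principal cosines above a threshold $\gamma$, then $Ld^{1+m}+O_{L,s,\gamma}(d^m)$ atoms suffice, where $m=\ln L/\ln(1/\gamma)$. The values of the $s$ smallest angles do not enter the bound, and they may be zero. This is our main result (Theorem 2).
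- Intersections of any dimension also allow polynomial size, provided that the nonzero angles they form are bounded below (Theorem 3).
- For disjoint subspaces and unit-norm atoms, the exponent $d$ in (1) can be replaced by $O(1+s+m)$ (Theorem 4). When many angles are small, exponential size can be unavoidable (Proposition 2).

Section II fixes the setting. Sections III and IV treat atoms of arbitrary norm and of unit norm. Section V discusses earlier work, and Section VI lists open questions.

## II. Problem formulation

Let $\mathcal W_1,\dots,\mathcal W_L\subset\mathbb R^n$, with $L\ge2$, be nonzero subspaces of dimension at most $d$. We write $|\cdot|$ for the Euclidean norm and $\Pi_i$ for the orthogonal projector onto $\mathcal W_i$. The *principal cosines* of a pair are the singular values of $\Pi_i|_{\mathcal W_j}$.

A dictionary $\mathbf D$ is a finite set of nonzero vectors, called atoms, in $\bigcup_i\mathcal W_i$. As in the problem posed in [1], no normalization is imposed unless stated.

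**Property 1** (**D**-subspace detection property, **D**-SDP [1]). *For every $i$ and every $x\in\mathcal W_i$, the program*
$$\min\|c\|_1\quad\text{subject to}\quad \mathbf Dc=x$$
*is feasible, and each of its minimizers uses only atoms lying in $\mathcal W_i$.*

**Problem 1.** *How many atoms are needed to satisfy the **D**-SDP?*

Suppose that the subspaces form two classes, and that subspaces of different classes are disjoint. Give each atom the weight $\pm1$ of its class. Under the **D**-SDP, the weighted sum of the absolute coefficients has the correct sign for every nonzero data point. This is the linear classifier on nonnegative codes used in [1].

For classification, one spare direction makes unequal norms harmless. Let $u$ be a unit vector orthogonal to all the subspaces, obtained if necessary by appending a zero coordinate to the data. Scale $\mathbf D$ into the unit ball and replace each atom $a$ by the unit vectors $a\pm\sqrt{1-|a|^2}\,u$. Merging the coefficients of the two copies, or splitting a coefficient equally between them, does not increase the $\ell_1$ norm. Hence a minimizer for $x\in\mathcal W_i$ uses only copies of atoms of $\mathcal W_i$.

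For $x\in\mathcal W_i$, let $\|x\|_{(i)}$ be the least $\ell_1$ norm of a representation by atoms in $\mathcal W_i$. If these include an orthonormal basis, then $\|x\|_{(i)}\le\sqrt d\,|x|$. The next criterion is the primal form of the dual condition of [5], [6].

**Lemma 1.** *Suppose that, for every $i$, the atoms in $\mathcal W_i$ span it and $\|\Pi_ia\|_{(i)}<1$ for all atoms $a\notin\mathcal W_i$. Then the **D**-SDP holds.*

*Proof:* If $x=\sum_a c_aa\in\mathcal W_i$ uses an atom outside $\mathcal W_i$, then $\|x\|_{(i)}\le\sum_a|c_a|\,\|\Pi_ia\|_{(i)}<\|c\|_1$. ∎

## III. The $\ell_1$ mapping with atoms of arbitrary norm

### A. Counterexample

Once intersections are allowed, no bound can be linear in $L$ when $d\ge2$.

**Proposition 1.** *For $L>d$, there are $L$ subspaces of dimension $d$ for which the **D**-SDP requires at least $\binom Ld$ atoms.*

*Proof:* Take $L$ hyperplanes in general position in $\mathbb R^{d+1}$. Any $d$ of them meet in a line, and these lines are distinct. A nonzero point of such a line must be represented by atoms lying in all $d$ hyperplanes. Each line therefore contains an atom. ∎

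### B. Existence of a dictionary for arbitrary subspaces

We choose a polyhedral norm on each subspace and take the vertices of the unit balls as atoms. The norms share penalty terms that vanish on prescribed subspaces. Increasing these penalties compensates for small angles without changing our bound on the number of vertices.

Given finite sets $F_0,\dots,F_L\subset\mathbb R^n$ with $F_i\perp\mathcal W_i$ for $i\ge1$, put
$$q_i(x)=\sum_{f\in F_i}|\langle f,x\rangle|,\qquad q=\sum_{i=0}^Lq_i .$$

**Lemma 2.** *For each $j$, let $p_j$ be a seminorm on $\mathcal W_j$ such that $\nu_j=p_j+q$ is a polyhedral norm on $\mathcal W_j$. Suppose that*
$$p_i(\Pi_ix)\le p_j(x)+q_i(x)\qquad(i\ne j,\ x\in\mathcal W_j), \tag{2}$$
*with strict inequality when $x\notin\mathcal W_i$. Let $\mathbf D$ consist of one vertex from each opposite pair of vertices of each unit ball $\{\nu_j\le1\}$. Then the **D**-SDP holds.*

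*Proof:* Every $x\in\mathcal W_i$ has a representation of $\ell_1$ norm $\nu_i(x)$. Consider the seminorm
$$\phi_i(z)=p_i(\Pi_iz)+\sum_{k\ne i}q_k(z)$$
on $\mathbb R^n$. It equals $\nu_i$ on $\mathcal W_i$, because $q_i$ vanishes there. By (2), every atom satisfies $\phi_i(a)\le1$, strictly if $a\notin\mathcal W_i$. If $x=\sum_a c_aa$ uses such an atom, then $\nu_i(x)=\phi_i(x)<\|c\|_1$, so $c$ is not a minimizer. ∎

**Lemma 3.** *If a sum of the absolute values of $h$ linear forms is a norm on a space of dimension $r\ge1$, its unit ball has at most $\binom h{r-1}$ opposite pairs of vertices.*

*Proof:* Let $x$ be a vertex, and let $Z$ be the common kernel of the forms vanishing at $x$. On $Z$ the norm is linear near $x$. Thus $\dim Z=1$, since otherwise $x$ is the midpoint of a segment in the ball. The line $Z$ is cut out by $r-1$ of the forms. ∎

**Theorem 1.** *Any $L$ subspaces of dimension at most $d$ satisfy the **D**-SDP for a dictionary of size*
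$$N\le2\binom{Ld}{d}\le2(eL)^d .$$

*Proof:* For $i\ge1$, choose $d$ vectors in $\mathcal W_i^\perp$ whose orthogonal projections onto each space $(I-\Pi_i)\mathcal W_j$ span that space. A generic choice works. Let $F_i$ be this set, so that $q_i>0$ on $\mathcal W_j\setminus\mathcal W_i$ for all $j$. Let $F_0$ be a basis of $\bigcap_i\mathcal W_i$.

Then $q$ is a norm on every $\mathcal W_j$, and Lemma 2 applies with $p_j=0$. Since $F_j$ vanishes on $\mathcal W_j$, this norm involves at most $Ld$ forms. Lemma 3 gives
$$N\le L\binom{Ld}{d-1}=\frac{Ld}{Ld-d+1}\binom{Ld}{d}\le2\binom{Ld}{d}. \qquad ∎$$

By Proposition 1, the order $L^d$ is optimal for each fixed $d$.

### C. Polynomial size when few angles are small

Say that the subspaces have *overlap at most $s$ at level $\gamma$* if each pair has at most $s$ principal cosines larger than $\gamma$. Here $0<\gamma<1$, and we set
$$m=\frac{\ln L}{\ln(1/\gamma)}.$$
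The exceptional cosines may equal $1$.

**Theorem 2.** *Suppose that the overlap at level $\gamma$ is at most $s$, where $s\ge1$. Put*
$$H=L^3s,\qquad M=LH\left(\frac{64H}{(1-\gamma)^2}\right)^{m}.$$
*Then the **D**-SDP holds for a dictionary of size*
$$N\le L\,d^{1+m}+M\,d^{m}+L(M+H)^{H+1}.$$

*Proof:* We construct the data of Lemma 2. The penalties $q_i$ handle the exceptional directions, and the seminorms $p_j$ handle the others.

*Step 1: the penalties.* Let $G_j\subset\mathcal W_j$ be spanned by the right singular vectors of the maps $\Pi_i|_{\mathcal W_j}$, $i\ne j$, whose singular values exceed $\gamma$. Then $\dim G_j\le(L-1)s$, and $G_j$ contains every $\mathcal W_i\cap\mathcal W_j$ with $i\ne j$. Let $V_j$ be the orthogonal complement of $G_j$ in $\mathcal W_j$, with orthogonal projector $R_j$. We have
$$|R_iv|\le\gamma|v|\qquad(v\in V_j,\ i\ne j). \tag{3}$$

For each $j\ne i$, put into $F_i$ a basis of the orthogonal complement of $\mathcal W_i+V_j$ in $\mathcal W_i+\mathcal W_j$. Let $F_0$ be a basis of $\bigcap_i\mathcal W_i$. Altogether there are at most $L(L-1)^2s+s\le H$ vectors.

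If $x\in\mathcal W_j$, $i\ne j$ and $q_i(x)=0$, then $x=w+v$ with $w\in\mathcal W_i$ and $v\in V_j$. Necessarily $w\in\mathcal W_i\cap\mathcal W_j\subset G_j$, so $v=R_jx$. Thus
$$q_i(x)=0\ \Longrightarrow\ x-R_jx\in\mathcal W_i\cap\mathcal W_j. \tag{4}$$
Together with the choice of $F_0$, this shows that $q$ is a norm on $G_j$.

*Step 2: contracting polytopes.* Put $\varepsilon=(1-\gamma)/8$ and $\Lambda=\sqrt H/\varepsilon$. Let
$$B_j=R_j\,\mathrm{span}(F_0\cup\dots\cup F_L),$$
which has dimension at most $H$.

We grow a forest of vectors labelled by $1,\dots,L$. The roots with label $j$ are an orthonormal basis of $V_j$ and $\Lambda$ times an orthonormal basis of $B_j$. For each $i\ne j$, a node $v$ with label $j$ has the child $R_iv/\sqrt\gamma$ with label $i$. If $K_j$ is the symmetric convex hull of the nodes with label $j$, then
$$R_iK_j\subset\sqrt\gamma\,K_i\qquad(i\ne j). \tag{5}$$

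By (3), each generation multiplies norms by at most $\sqrt\gamma$. Since $\sum_{l\le k}(L-1)^l\le L^k$, the tree of a root of norm $\lambda\ge t$ has at most $(\lambda/t)^{2m}$ nodes of norm at least $t$.

Nodes of norm below $d^{-1/2}$ lie in the symmetric convex hull of the orthonormal basis of $V_j$. We discard them without changing $K_j$. As $M=LH\Lambda^{2m}$, at most $Ld^{1+m}+Md^m$ nodes remain. Call a node *long* if its norm exceeds $1$, and *short* otherwise. There are at most $M$ long nodes.

*Step 3: making the penalties vanish on short nodes.* For a short node $a$ with label $j$, let $a'$ be its component orthogonal to $B_j$. Each $f\in\bigcup_kF_k$ satisfies $\langle f,a'\rangle=\langle R_jf,a'\rangle=0$. Hence $q(a')=0$.

Let $K_j'$ be the symmetric convex hull of these vectors $a'$ and the long nodes with label $j$. The vector $a-a'\in B_j$ has norm at most $1$. It therefore lies in $\sqrt H/\Lambda=\varepsilon$ times the symmetric convex hull of the long roots. Consequently
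$$K_j\subset(1+\varepsilon)K_j',\qquad K_j'\subset(1+\varepsilon)K_j .$$
Since $1+\varepsilon\le\gamma^{-1/8}$, inclusion (5) gives $R_iK_j'\subset\gamma^{1/4}K_i'$.

Let $p_j(x)$ be the norm of $R_jx$ with respect to the unit ball $K_j'$. This defines $p_j$ on all of $\mathbb R^n$, and $p_j\circ\Pi_j=p_j$. For $x\in\mathcal W_j$ and $i\ne j$,
$$p_i(x)\le\gamma^{1/4}p_j(x)+p_i(x-R_jx).$$
The last term is a seminorm of $x$. By (4) it vanishes whenever $q_i(x)=0$, because $R_i$ annihilates $\mathcal W_i\cap\mathcal W_j$. In finite dimension it is therefore bounded by a multiple of $q_i(x)$. After multiplying $F_i$ by a sufficiently large constant, which does not change $B_j$, we obtain
$$p_i(\Pi_ix)\le\gamma^{1/4}p_j(x)+\tfrac12q_i(x).$$
If $p_j(x)=q_i(x)=0$, then (4) gives $x\in\mathcal W_i$. This proves (2) with the required strictness. Moreover, $\nu_j=p_j+q$ is a norm on $\mathcal W_j$, since $q$ is a norm on the kernel $G_j$ of $p_j$ there. Lemma 2 applies.

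*Step 4: counting vertices.* Let $b_1,\dots,b_t$, with $t\le M$, be the long nodes with label $j$. Define
$$\Omega=\Big\{(g,c)\in G_j\times\mathbb R^t:\ \|c\|_1+q\Big(g+\sum_lc_lb_l\Big)\le1\Big\}.$$
Every $x\in\mathcal W_j$ can be written as
$$x=g+\sum_lc_lb_l+\sum_a\beta_aa',\qquad g\in G_j,\quad p_j(x)=\|c\|_1+\|\beta\|_1 .$$
The last sum does not affect $q(x)$. Hence the unit ball of $\nu_j$ is the convex hull of the points $\pm a'$ and the image of $\Omega$ under $(g,c)\mapsto g+\sum_lc_lb_l$.

The norm defining $\Omega$ involves at most $t+H$ forms, in dimension at least $t$. Each selection counted in Lemma 3 thus omits at most $H+1$ forms, so $\Omega$ has at most $(M+H)^{H+1}$ opposite pairs of vertices. Summing over $j$ and adding the short nodes gives the bound. ∎

The overlap affects neither the degree nor the leading coefficient of this bound. For fixed $L$ and $\gamma$, the last term is $\exp O(s\log(s+1))$. The size is therefore polynomial when $s=O(\log d/\log\log d)$, and it is $e^{o(d)}$ when $s=o(d/\log d)$. Some exponential term is necessary: Proposition 1 with $d=s$ and $L=2s$ requires at least $2^s$ atoms.

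As a special case, suppose that the squared principal cosines of each pair sum to at most $\alpha$. The overlap at any level $\gamma$ is then at most $\alpha/\gamma^2$. Taking $\gamma$ small gives $O_{L,\alpha,\epsilon}(d^{1+\epsilon})$ atoms for every $\epsilon>0$. This is nearly optimal, since $d$ atoms are needed to span a $d$-dimensional subspace.

### D. Polynomial size with large intersections

Let $\mathcal E$ be the family of nonzero intersections of one or more of the $\mathcal W_i$. Let $h\le L$ be the largest number of members in a strict chain in $\mathcal E$.

**Theorem 3.** *Suppose that, for all $E\in\mathcal E$ and all $i$, every nonzero principal angle between $E$ and $\mathcal W_i$ is at least $\theta\in(0,\pi/2]$. Then the **D**-SDP holds for a dictionary of size*
$$N\le2dL^2(4d)^{\ln L/(4\delta)},\qquad \delta=\left(\tfrac14\sin\theta\right)^{2^{h+1}-2}.$$

*Proof:* Put $\delta_0=1$ and $\delta_{l+1}=\delta_l^2\sin^2\theta/16$, so that $\delta_h=\delta$. Let $l(E)$ be the largest number of members in a chain with top element $E$. For $x\in E$, define
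$$\omega(E,x)=(1-4\delta_{l(E)})|x|\in\left[\tfrac34|x|,\,|x|\right].$$
Let $r=\sqrt{1-4\delta}$. To a pair $(E,x)$ with $x\ne0$ and $l=l(E)$, we assign at most $L$ children, each of cost at most $r\,\omega(E,x)$. We use twice that
$$(1-8\delta_l)|x|\le r^2\omega(E,x). \tag{6}$$

*Case 1: some $E'\in\mathcal E$ with $E'\subsetneq E$ satisfies $\operatorname{dist}(x,E')\le\delta_{l(E')}|x|$.* Write $x=e+v$, where $e$ is the projection of $x$ onto $E'$. Since $\delta_{l(E')}\ge16\delta_l$,
$$t:=\omega(E',e)+\omega(E,v)\le(1-3\delta_{l(E')})|x|\le(1-8\delta_l)|x|.$$
The children are $(E',e)$ and $(E,v)$, each rescaled to cost $t$, with a zero vector omitted. Then $x$ is a convex combination of its children with positive weights, and (6) bounds their cost.

*Case 2: there is no such $E'$.* For each $\mathcal W_i\not\supset E$, we have $\operatorname{dist}(x,E\cap\mathcal W_i)\ge\delta_{l-1}|x|$. This also holds when the intersection is zero. The angle assumption gives $\operatorname{dist}(x,\mathcal W_i)\ge\delta_{l-1}\sin\theta\,|x|$, and hence $|\Pi_ix|\le(1-8\delta_l)|x|$. The children are the pairs $(\mathcal W_i,\Pi_ix/r)$ with $\mathcal W_i\not\supset E$ and $\Pi_ix\ne0$. Again (6) bounds their cost.

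Start from an orthonormal basis of each $\mathcal W_i$, and grow the forest to depth $k=\lceil\ln(2\sqrt d)/(2\delta)\rceil$. Take all its vectors as atoms. There are at most $2dL^{k+1}$ of them, which is within the stated bound.

We check Lemma 1 by backward induction on the depth. An atom at depth $k$ has norm at most $\frac43r^k\le 2/(3\sqrt d)$, so $\|\Pi_ix\|_{(i)}\le2/3$. Now let $x\notin\mathcal W_i$ be an earlier atom. In Case 2, $\|\Pi_ix\|_{(i)}\le r$. In Case 1, every child $b$ has $\|\Pi_ib\|_{(i)}\le1$. At least one child lies outside $\mathcal W_i$, and for it the inequality is strict. Convexity completes the induction. ∎

## IV. The $\ell_1$ mapping with unit-norm atoms

We return to the exact setting of (1). Atoms are unit vectors in the subspaces, and all principal cosines are at most $\kappa<1$.

### A. Counterexample

**Proposition 2.** *Let $p\ge2$, $k\ge1$ and $d=pk+1$. There are $3d-1$ pairwise disjoint subspaces of dimension at most $d$, with $1-\kappa\ge2^{-20\cdot2^k}d^{-3}$, for which every unit-norm dictionary satisfying the **D**-SDP has at least $p^k$ atoms.*

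*Proof:* Index the coordinates of $\mathbb R^d$ by $0$ and by blocks $I_1,\dots,I_k$ of size $p$. Let $V_l$ be spanned by $e_0$ and the coordinate vectors of the first $l$ blocks. Put $\tau_0=1$ and $\tau_l=\tau_{l-1}^2/1024$.

List as $H_1,\dots,H_{2d-1}$ the $d$ coordinate axes and the subspaces
$$\{x+\tau_lx_0e_i:\ x\in V_{l-1}\}\qquad(1\le l\le k,\ i\in I_l). \tag{7}$$
With $\zeta=\tau_k/(4d^{3/2})$, our subspaces of $\mathbb R^{2d}$ are
$$\mathcal W_j=\{(x,j\zeta x):x\in H_j\}$$
and the $d$ lines $\mathbb R(0,e_i)$. All angles are at least $\zeta/2$, so $1-\kappa\ge\zeta^2/10$. This implies the stated bound on $\kappa$.

Assume the **D**-SDP. Let $X_j$ be the set of unit vectors $a\in H_j$ for which $(a,j\zeta a)$ is parallel to an atom. Each of our lines contains an atom. For $a\in X_{j'}$ and any $j$, we have
$$(a,j\zeta a)=(a,j'\zeta a)+(0,(j-j')\zeta a).$$
This gives a representation of $\ell_1$ norm at most $1+4d^{3/2}\zeta=1+\tau_k$.

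Suppose in addition that $a\in V_{l-1}$, and let $H_j$ be the subspace (7) for some $i\in I_l$. Put $x=a+\tau_la_0e_i$. Then $(x,j\zeta x)\in\mathcal W_j$ has a representation of norm at most $(1+\tau_l)^2$. By the **D**-SDP, it has such a representation using only atoms of $\mathcal W_j$. Since $\langle x,a\rangle=1$, some $b\in X_j$ satisfies $\langle b,a\rangle\ge1-2\tau_l$. Therefore
$$|b-a|\le2\sqrt{\tau_l}=\tau_{l-1}/16 .$$

Given $(i_1,\dots,i_k)\in I_1\times\dots\times I_k$, apply this step repeatedly from $a^0=e_0$ to obtain $a^1,\dots,a^k$. Then $|a^{l'}-a^l|\le\tau_l/8$ for $l'\ge l$, and in particular $a^l_0\ge7/8$.

On the block $I_l$, the vector $a^l$ equals $\tau_la_0^l$ at $i_l$ and vanishes elsewhere. Hence $a^k$ is at least $3\tau_l/4$ at $i_l$, and at most $\tau_l/8$ on the rest of that block. So $a^k$ determines the whole sequence. As $a^k_0>0$, the $p^k$ sequences give distinct atoms. ∎

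For $p=2$, at least $2^{(d-1)/2}$ atoms are needed with fewer than $3d$ subspaces. For $k=\lfloor\log_2\log_2p\rfloor$, we have $1-\kappa\ge d^{-23}$ and need $d^{\Omega(\log\log d)}$ atoms. No bound for unit-norm atoms is therefore polynomial in all of $d$, $L$ and $1/(1-\kappa)$.

### B. Existence of a smaller unit-norm dictionary

**Theorem 4.** *Suppose that all principal cosines are at most $\kappa<1$, and that the overlap at some level $\gamma\le\kappa$ is at most $s$. Then the **D**-SDP holds for a unit-norm dictionary of size*
$$N\le3dL^2\left(\frac{36\sqrt d}{1-\kappa}\right)^{2s+2+8m}.$$

*Proof:* Put $\rho=\kappa^{1/4}$ and $\eta=(1-\rho)/(3\sqrt d)$. Let $k$ be the least integer with $\gamma^{k/4}\le\eta$, so that $L^k\le L\eta^{-4m}$.

A *path* of length $t$ is a sequence $w=(i_0,\dots,i_t)$ with distinct consecutive entries. Set
$$T_w=\rho^{-t}\,\Pi_{i_t}\cdots\Pi_{i_1}|_{\mathcal W_{i_0}} .$$
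The product of the $2s+1$ largest singular values is submultiplicative [11, Theorem 3.3.4]. For each projection between distinct subspaces, it is at most $\gamma^{s+1}$. Hence the $(2s+1)$-st singular value of $T_w$ is at most $\rho^{-t}\gamma^{t/2}\le\gamma^{t/4}$. For $t=k$, the image of the unit ball thus lies within $\eta$ of a subspace $Y_w\subset\mathcal W_{i_k}$ of dimension at most $2s$.

Choose unit vectors $e_w\in\mathcal W_{i_t}$ recursively so that $\Pi_je_w\in\mathbb Re_{wj}$, where $wj$ is the extended path. The *seeds* of $\mathcal W_i$ are the lines of an orthonormal basis and the spaces $U_w=Y_w+\mathbb Re_w$, for paths $w$ of length $k$ ending at $i$. For a seed $U$ of $\mathcal W_i$ and a path $w$ from $i$ of length at most $k$, define the cylinder
$$C(U,w)=T_w\{u\in U:|u|\le1\}+\mathbb Re_w .$$
Its span has dimension at most $2s+2$. By the volume bound for nets [10, Lemma 5.2], a maximal $\eta$-separated set of its unit vectors has at most $(3/\eta)^{2s+2}$ elements.

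The atoms are the orthonormal bases and these sets, for all paths of length less than $k$. Every atom lies in a cylinder whose path has length less than $k$. There are at most $2dL^{k+1}$ seeds, with at most $L^{k-1}$ such paths each. Hence $N\le3dL^{2k}(3/\eta)^{2s+2}$. Since $1-\rho\ge(1-\kappa)/4$, the size bound follows.

Let $b$ be a unit vector in a cylinder whose path ends at $j$. We claim that $b$ is within $3\eta$ of an atom of $\mathcal W_j$. This is clear for lengths below $k$. For length $k$, it is within $2\eta$ of a unit vector of the seed $U_w$, and that vector lies in a cylinder of length zero. Consequently
$$\|b\|_{(j)}\le1+3\eta\sqrt d=2-\rho .$$

Finally, let $a\in C(U,w)$ be an atom outside $\mathcal W_j$, with $w$ of length less than $k$. The vector $\Pi_ja/\rho$ lies in $C(U,wj)$ and has norm at most $1$. Moving it in the directions $\pm e_{wj}$ expresses it as a convex combination of two unit vectors of that cylinder. Thus $\|\Pi_ja\|_{(j)}\le\rho(2-\rho)<1$, and Lemma 1 applies. ∎

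For fixed $L$, $s$ and $\gamma$, this bound is polynomial in both $d$ and $1/(1-\kappa)$. It also applies when the angles have no gap. If the $l$-th smallest principal angle of each pair is at least $l/d$, take $s=\lceil d^{2/3}\rceil$ and $\gamma=\cos(d^{-1/3})$. For fixed $L$, this gives $\exp O(d^{2/3}\log d)$ atoms.

## V. Related work

The closest result is Theorem 2 of [1], whose dictionary is a net on each unit sphere. You and Vidal [5] showed that recovery holds for every point once the covering radius of the atoms is smaller than the angle to the other atoms. With standard nets, this gives $L(1+2/\sqrt{1-\kappa})^d$ atoms. Any covering by caps of a fixed radius below $\pi/2$ has exponential size, so better nets cannot give the bounds proved here.

Necessary and sufficient conditions for a given dictionary appear in [3], [6] and [7]. They test a dictionary and do not bound the size of the smallest one. Soltanolkotabi and Candès [4] allow intersecting subspaces of small affinity, but their guarantee concerns the sampled points. Property 1 covers every point, including those in the intersections.

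Several of our tools are borrowed. Lemma 3 is the standard description of the polar of a zonotope [8]. Building an invariant polytope from the orbits of a few vectors is a technique from the theory of the joint spectral radius [9]. The lower cost of intersections in Theorem 3 is analogous to the protection of low-dimensional features in mesh generation [13]. Proposition 2 uses the effect behind lower bounds for conforming Delaunay triangulations [12], where nearby segments force copies of each other's vertices.

## VI. Discussion and open questions

Subspace detection by $\ell_1$ coding needs neither disjointness nor a minimum angle. For a fixed number of subspaces, the dictionary can be exponential in $d$ only if many principal angles are small.

Three questions remain open. Is the size polynomial in $d$ for every arrangement of a fixed number of subspaces, with no assumption on the angles? Can the bounds of Theorems 1–3 be attained by unit-norm atoms lying in the subspaces themselves? Finally, we have not shown that the degrees in Theorems 2–4 are optimal. How far can they be lowered?
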